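\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\tg}{\hat{\boldsymbol{\mu}}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nnz}{nnz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

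\title{Assigning Stationary Distributions with\\ Perturbations of Minimum Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stationary distribution of an $n\times n$ irreducible stochastic matrix $G$ can be moved to any positive target by a perturbation that keeps the matrix stochastic. Rank one is sometimes enough, and rank $n-1$ always is. We ask what rank is actually needed. We first show that low rank suffices for all targets if and only if $G$ is a low-rank matrix plus a diagonal matrix $D$ with entries in $[0,1]$. More precisely, the worst-case rank lies between $\kappa/2$ and $\kappa$, where $\kappa$ is the least rank of $G-D$. Both constants are sharp, and the worst-case rank can be computed within a factor two in $O(n^3)$ operations. We then determine the minimum rank exactly for targets close to the original distribution: it is a covering number of the graph of $G$, and it is generically attained by a sparsest feasible perturbation. Between these two regimes, we show that the minimum rank for dense random matrices jumps from one to order $n$ at an explicit threshold, and that deciding whether rank two suffices is NP-hard.
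\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov chain on $n\ge 2$ nodes is described by a stochastic matrix, that is, a matrix $G\in\RR^{n\times n}$ with $G\ge0$ and $G\one=\one$. We assume throughout that $G$ is irreducible, so that it has a unique stationary distribution $\mub>0$. The entries of $\mub$ serve as scores in PageRank~\cite{Gleich} and as loads in models of road traffic~\cite{CKS}, and one may wish to prescribe them by altering the chain.

Let us call any positive probability vector $\tg$ a \emph{target}, and write
\[
\z^\top := \tg^\top(I-G), \qquad\text{so that}\qquad \z^\top\one=0 .
\]
The perturbations $\Delta$ for which $G+\Delta$ is stochastic and leaves $\tg$ invariant form the polytope
\[
\cD(\tg) := \big\{\Delta\in\RR^{n\times n} \mid \tg^\top\Delta=\z^\top,\ \ \Delta\one=\zero,\ \ G+\Delta\ge0\big\}.
\]
The target stationary distribution problem (TSDP) of Berkhout, Heidergott and Van Dooren~\cite{BHV} asks for an element of $\cD(\tg)$ of minimum norm.

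The known explicit solutions sit at two extremes in terms of rank. Without the constraint $G+\Delta\ge0$, the rank-one matrix $\one\z^\top$ would always do. With it, the rank-one case is settled in~\cite{BHV}, where a heuristic that accumulates rank-one steps is proposed for the remaining cases. Gillis and Van Dooren~\cite{GVD} point out that rank-one solutions may not exist when $G$ is sparse. They give a solution of the form $\diag(\al)(I-G)$, which always exists and has rank $n-1$ for a generic target, and they compute sparse solutions by minimizing the component-wise $\ell_1$ norm under a support constraint. Later work treats norm minimization for Katz and PageRank scores~\cite{CDM} and budgets on added links~\cite{Gupta}. The forward problem, of describing how $\mub$ moves under perturbations along a few fixed directions, is studied in~\cite{Inv}.

To our knowledge, it has not been asked what lies between rank one and rank $n-1$. We therefore study
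\[
r(\tg) := \min_{\Delta\in\cD(\tg)}\rank\Delta
\qquad\text{and}\qquad
\rho(G) := \max_{\tg}\, r(\tg).
\]
No method based on rank-one steps can reach $\tg$ in fewer than $r(\tg)$ steps. In the language of control, $r(\tg)$ is the least number of inputs for which a feedback $G+BK$ assigns $\tg$. Our main result compares $\rho(G)$ with a quantity that involves no target:
\[
\kappa(G) := \min\big\{\rank(G-D) \mid D \text{ diagonal},\ 0\le D\le I\big\}.
\]
Without the bounds on $D$, this is the essential rank of Karam~\cite[Section~4]{Karam}, who shows that it is small whenever all submatrices with disjoint row and column sets have small rank. Those ranks do not control our problem: they can all be at most one while $\rho(G)=n-1$ (Example~\ref{ex:sign}).

\paragraph{Contribution and outline of the paper}
Section~\ref{sec:closed} gives two constructions of feasible perturbations that do not increase the rank. In section~\ref{sec:all}, we prove that $\kappa(G)$ is exactly the number of inputs needed to assign every target when $B$ is fixed in advance, and that
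\[
\tfrac12\,\kappa(G)\ \le\ \rho(G)\ \le\ \kappa(G),
\]
with sharp constants (Theorem~\ref{th:main}). The proof is an $O(n^3)$ algorithm that returns both a good diagonal matrix and a family of hard targets. In section~\ref{sec:close}, we determine $r(\tg)$ for targets close to $\mub$, and show that low rank then offers no advantage over sparsity (Theorems~\ref{th:sparsify} and~\ref{th:cover}). In section~\ref{sec:between}, we turn to intermediate targets. We locate a sharp threshold for random matrices (Theorem~\ref{th:random}), and prove that the tractability of rank one does not extend to rank two (Theorem~\ref{th:hard}).

\paragraph{Notation}
Inequalities between vectors or matrices hold entry by entry. We write $\one$ for the all-ones vector, $\e_i$ for the $i$th unit vector, $M_{i,:}$ and $M_{:,j}$ for the rows and columns of $M$, and $\g_j:=G_{:,j}$. The set of positions of the non-zero entries of $M$ is $\supp(M)$, its size is $\nnz(M)$, and $\|M\|_1=\sum_{i,j}|M_{i,j}|$. For a set $\Omega$ of index pairs, $r_\Omega(\tg)$ is the least rank of a matrix in $\cD(\tg)$ with support in $\Omega$.

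\section{Closed-form feasible solutions of low rank}\label{sec:closed}

\subsection{Completing a substochastic matrix}

The equality constraints of the TSDP can be relaxed to inequalities at no cost in rank. The construction is the teleportation step familiar from PageRank~\cite{Gleich}.

\begin{lemma}\label{lem:complete}
Let $N\ge0$ satisfy $N\one\le\one$ and $\tg^\top N\le\tg^\top$. Then there is $\Delta\in\cD(\tg)$ with $\range(\Delta)\subseteq\range(G-N)$. In particular, $r(\tg)\le\rank(G-N)$.
\end{lemma}
\begin{proof}
Let $\mathbf h=\one-N\one\ge\zero$ and $s=\tg^\top\mathbf h$. The nonnegative vector $\tg-N^\top\tg$ has sum $s$. If $s=0$, both vectors vanish and $\Delta=N-G$ is feasible. Otherwise, let $\mathbf v=(\tg-N^\top\tg)/s$. The matrix $\hat G=N+\mathbf h\mathbf v^\top$ is stochastic and $\tg^\top\hat G=\tg^\top$. Since $\mathbf h=(G-N)\one$, we have
\[
\Delta=\hat G-G=(N-G)(I-\one\mathbf v^\top). \qedhere
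\]
\end{proof}

\subsection{Moving the target towards $\mub$}

The next lemma extends the diagonal scaling of~\cite{GVD}, which corresponds to $\Delta=I-G$.

\begin{lemma}\label{lem:ray}
Let $\Delta\in\cD(\tg)$ and $0<t<1$. Put $\tg(t)=(1-t)\mub+t\tg$ and $\alpha_i=t\hat\mu_i/\hat\mu_i(t)$. Then $\diag(\al)\Delta$ belongs to $\cD(\tg(t))$ and has the same rank and support as $\Delta$, and $G+\diag(\al)\Delta$ is irreducible.
\end{lemma}
\begin{proof}
We have $0<\alpha_i<1$, and the $i$th row of the new matrix is $(1-\alpha_i)G_{i,:}+\alpha_i(G+\Delta)_{i,:}$. That matrix is therefore stochastic, and its support contains $\supp(G)$. Moreover,
$\tg(t)^\top\diag(\al)\Delta=t\,\tg^\top(I-G)=\tg(t)^\top(I-G)$.
\end{proof}

Hence $r$ and $r_\Omega$ are non-decreasing along every ray leaving $\mub$. As in~\cite{GVD}, the definition of $\cD(\tg)$ does not require $G+\Delta$ to be irreducible. However, every target lies strictly between $\mub$ and another target (or equals $\mub$), so adding this requirement would not change $\rho(G)$.

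\paragraph{Rank-one case}
For comparison, we recall the case treated in~\cite{BHV}. If $\z\ne\zero$, a feasible rank-one matrix must be $\mathbf x\z^\top$ with $\tg^\top\mathbf x=1$, and nonnegativity requires $x_i\le u_i:=\min_{j:z_j<0}G_{i,j}/|z_j|$. Conversely, $\mathbf x=\mathbf u/(\tg^\top\mathbf u)$ is feasible when $\tg^\top\mathbf u\ge1$. Thus
\begin{equation}\label{eq:rankone}
r(\tg)=1\quad\Longleftrightarrow\quad \sum_i\hat\mu_i\min_{j:\,z_j<0}\frac{G_{i,j}}{|z_j|}\ \ge\ 1 .
\end{equation}

\section{TSDP with an arbitrary target}\label{sec:all}

The lower bounds of this section rest on one observation. If $\hat G\ge0$ and $\tg^\top\hat G=\tg^\top$, then
\begin{equation}\label{eq:light}
\hat G_{k,i}\le\hat\mu_i/\hat\mu_k\qquad\text{for all } k,i .
\end{equation}
A link from a heavy node to a much lighter one must therefore be almost entirely removed.

\subsection{Perturbations with a fixed column space}

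\begin{theorem}\label{th:fixed}
For a matrix $B$ with $n$ rows, the following are equivalent.
\begin{itemize}
\item[(i)] For every target $\tg$, there is a matrix $K$ such that $BK\in\cD(\tg)$.
\item[(ii)] $\range(G-D)\subseteq\range(B)$ for some diagonal matrix $D$ with $0\le D\le I$.
\end{itemize}
In particular, the least number of columns of such a $B$ is $\kappa(G)$, and $\rho(G)\le\kappa(G)$.
\end{theorem}
\begin{proof}
If (ii) holds, Lemma~\ref{lem:complete} applies with $N=D$ for every target. Conversely, assume (i), fix $i$, and take the target with $\hat\mu_i=\epsilon\hat\mu_k$ for all $k\neq i$. By~\eqref{eq:light}, along a sequence $\epsilon\to0$ the $i$th column of $G+BK$ converges to $d_i\e_i$ for some $d_i\in[0,1]$. Since $\range(B)$ is closed, it contains $\g_i-d_i\e_i$.
\end{proof}

\subsection{How much is gained by adapting to the target?}

In the definition of $\rho(G)$, the column space may change with the target, and the preceding argument no longer applies. We need a single target that constrains many columns at once. Given a numbering of the nodes, let $\tg_\epsilon$ be the target proportional to $(1,\epsilon,\dots,\epsilon^{n-1})$.

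\begin{lemma}\label{lem:tri}
If $\rank(G-T)\ge\ell$ for every lower triangular stochastic matrix $T$, then $r(\tg_\epsilon)\ge\ell$ for all sufficiently small $\epsilon>0$.
\end{lemma}
\begin{proof}
Otherwise there are matrices $\Delta_\epsilon\in\cD(\tg_\epsilon)$ of rank less than $\ell$ along a sequence $\epsilon\to0$. A subsequence of $G+\Delta_\epsilon$ converges to a stochastic matrix $T$, which is lower triangular by~\eqref{eq:light}. The matrices of rank less than $\ell$ form a closed set, so $\rank(G-T)<\ell$, a contradiction.
\end{proof}

Algorithm~\ref{alg:greedy} constructs the numbering and the diagonal matrix together. Its first step selects a maximal independent family of planes, that is, a maximal matching in the sense of Lov\'asz~\cite{Lovasz}. The later steps separate the columns that an admissible diagonal entry can correct from those it cannot, and use the latter to strengthen the lower bound.

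\begin{algorithm}[ht]
\caption{Two-sided bound on the worst-case rank\label{alg:greedy}}
\begin{algorithmic}[1]
\REQUIRE An irreducible stochastic matrix $G$ with columns $\g_1,\dots,\g_n$.
\ENSURE An integer $\ell$, a matrix $D=\diag(d_1,\dots,d_n)$, and a numbering of the nodes.
\STATE Greedily select an inclusion-maximal set $\cJ$ such that the $2|\cJ|$ vectors $\e_j,\g_j$ ($j\in\cJ$) are linearly independent. Let $\cF$ be their span.
\STATE For each $i$ with $\g_i\notin\cF$, compute the scalar $\lambda_i$ such that $\e_i-\lambda_i\g_i\in\cF$.
\STATE Set $d_i=1/\lambda_i$ if $\g_i\notin\cF$ and $\lambda_i\ge1$. Set $d_i=0$ in all other cases.
\STATE Among the nodes with $\g_i\notin\cF$ and $\lambda_i<1$, select an inclusion-maximal set $\cB$ such that the vectors $\g_i$ ($i\in\cB$) are linearly independent modulo $\cF$.
\STATE Set $\ell=|\cJ|+|\cB|$. Number first the nodes outside $\cB\cup\cJ$, then those in $\cB$, then those in $\cJ$.
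\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
For every irreducible stochastic matrix $G$, Algorithm~\ref{alg:greedy} takes $O(n^3)$ arithmetic operations, and its output satisfies
\[
\ell\ \le\ \rho(G)\ \le\ \kappa(G)\ \le\ \rank(G-D)\ \le\ 2\ell .
\]
More precisely, $r(\tg_\epsilon)\ge\ell$ for the returned numbering and all small $\epsilon>0$. In particular,
\[
\tfrac12\,\kappa(G)\le\rho(G)\le\kappa(G),
\]
and neither of the constants $\frac12$ and $1$ can be improved.
\end{theorem}
\begin{proof}
We write $\equiv$ for equality modulo $\cF$. If $\g_i\notin\cF$, then $i\notin\cJ$, and the maximality of $\cJ$ implies that $\e_i$ and $\g_i$ are linearly dependent modulo $\cF$. Hence $\e_i\equiv\lambda_i\g_i$ for a unique $\lambda_i$, and step~2 is well defined. The algorithm reduces $O(n)$ vectors against a basis in echelon form, at a cost of $O(n^2)$ each.

Let us start with the upper bound. By construction $0\le D\le I$. If $\g_i\in\cF$, or if $\g_i\notin\cF$ and $\lambda_i\ge1$, then $\g_i-d_i\e_i\in\cF$. Every other column of $G-D$ equals $\g_i$, which lies in $\cF+\operatorname{span}\{\g_k\mid k\in\cB\}$ by the maximality of $\cB$. Therefore
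\[
\kappa(G)\le\rank(G-D)\le2|\cJ|+|\cB|\le2\ell .
\]

For the lower bound, let $T$ be stochastic and lower triangular in the returned numbering. We show that the $\ell$ columns of $G-T$ indexed by $\cB\cup\cJ$ are linearly independent. The nodes of $\cJ$ come last, so for $j\in\cJ$ the column $T_{:,j}$ is a combination of the $\e_k$ with $k\in\cJ$. By step~1, the vectors $\g_j-T_{:,j}$ ($j\in\cJ$) are thus linearly independent elements of $\cF$. For $i\in\cB$, every node after $i$ is in $\cB\cup\cJ$, so
\[
\g_i-T_{:,i}\ \equiv\ (1-T_{i,i}\lambda_i)\,\g_i-\sum_{k\in\cB,\ k>i}T_{k,i}\lambda_k\,\g_k .
\]
The coefficients form a triangular matrix. Its diagonal entries are positive because $\lambda_i<1$ and $0\le T_{i,i}\le1$. By step~4, the columns indexed by $\cB$ are therefore linearly independent modulo $\cF$. It follows that $\rank(G-T)\ge\ell$, and Lemma~\ref{lem:tri} applies.

The inequality $\rho(G)\le\kappa(G)$ is part of Theorem~\ref{th:fixed}. Sharpness is shown in Examples~\ref{ex:sign} and~\ref{ex:sharp}.
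\end{proof}

\subsection{Sharpness of the bounds}

The first example shows that the bounds on $D$ are essential, and that $\rho(G)=\kappa(G)$ can occur.

\begin{example}\label{ex:sign}
Let $G=tI+\frac{1-t}{n}\one\one^\top$, which is stochastic and irreducible for $-\frac1{n-1}\le t<1$. It is a diagonal matrix plus a matrix of rank one for every $t$. If $t\ge0$, then $\rho(G)=\kappa(G)=1$. If $t<0$, then $tI-T$ is nonsingular for every lower triangular stochastic $T$, so $\rank(G-T)\ge n-1$. By Lemma~\ref{lem:tri}, and since $\kappa(G)\le\rank(G-I)=n-1$, we get $\rho(G)=\kappa(G)=n-1$.
\end{example}

The second example shows that adapting to the target can asymptotically halve the rank.

\begin{example}\label{ex:sharp}
Let $n=2m$, let $P$ be block diagonal with $m$ blocks $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, and let
\[
G=\delta\,(3\,\one\one^\top-P),\qquad \delta=\frac{1}{3(n-1)} .
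\]
This matrix is positive and stochastic. For every diagonal $D\ge0$, the matrix $\delta P+D$ is positive definite, so $\kappa(G)=n-1=2m-1$.

Now fix any target, and number the two nodes of each block so that the first is at least as heavy as the second. The block diagonal matrix $N$ with blocks $\delta\left[\begin{smallmatrix}0&0\\3&0\end{smallmatrix}\right]$ satisfies the hypotheses of Lemma~\ref{lem:complete}, since $3\delta\le1$. The blocks of $\delta P+N$ equal $\delta\left[\begin{smallmatrix}2&1\\4&2\end{smallmatrix}\right]$ and have rank one. Hence $\rho(G)\le m+1$, and $\rho(G)/\kappa(G)\to\frac12$ as $m\to\infty$.
\end{example}

\begin{remark}[Exact values]\label{rem:exact}
Suppose that $G$ has a nonsingular $k\times k$ submatrix with disjoint row and column sets. Numbering its rows before its columns, Lemma~\ref{lem:tri} gives $\rho(G)\ge k$. If also $\kappa(G)\le k$, then $\rho(G)=k$. It also follows that almost every stochastic matrix has $\rho(G)\ge\lfloor n/2\rfloor$.
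\end{remark}

\begin{remark}[Preserving the support]\label{rem:support}
If $0\le d_i<G_{i,i}$ for all $i$, then $r_\Omega(\tg)\le2\rank(G-D)$ for $\Omega=\supp(G)$ and every target. Indeed, let $L=G-D\ge0$ and $\mathbf w=(I-D)\tg>\zero$. For small $\epsilon>0$, the nonnegative matrix $\epsilon\diag(\mub)G+\diag(\mathbf w-\epsilon\mub)$ has the same support as $L$, and both its row sums and its column sums are given by $\mathbf w$. By Menon's theorem~\cite{Menon}, the existence of such a matrix implies that $D_1LD_2$ has these row and column sums for some positive diagonal matrices $D_1,D_2$. Then $\Delta=\diag(\tg)^{-1}D_1LD_2-L$ is feasible.
\end{remark}

\section{TSDP with a target close to $\mub$}\label{sec:close}

We say that a target is \emph{close} if
\begin{equation}\label{eq:close}
\tfrac12\|\z\|_1<\hat\mu_iG_{i,j}\qquad\text{for all }(i,j)\in\supp(G).
\end{equation}
The close targets form a neighborhood of $\mub$. We say that a target is \emph{generic} if no non-empty proper subset of the entries of $\z$ sums to zero. This excludes finitely many hyperplanes, since $\tg\mapsto\z$ is an affine bijection from the vectors of sum one to the vectors of sum zero.

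\subsection{From low rank to sparsity}

Low-rank perturbations are usually dense. For a close target, however, each of them can be replaced by a sparse one that is no worse in rank or in norm. The proof combines two classical properties of basic solutions of linear programs.

\begin{theorem}\label{th:sparsify}
Let $\tg$ be close and let $\Delta\in\cD(\tg)$ have rank $k$. Then there is $\Delta^*\in\cD(\tg)$ with at most $k$ non-zero rows such that
\[
\supp(\Delta^*)\subseteq\supp(\Delta),\qquad \|\Delta^*\|_1\le\|\Delta\|_1,\qquad \nnz(\Delta^*)\le n+k-1,
\]
and $G+\Delta^*$ is irreducible.
\end{theorem}
\begin{proof}
The linear program
\begin{equation}\label{eq:LP}
\min_{\al\ge\zero}\ \sum_i\alpha_i\|\Delta_{i,:}\|_1\quad\text{such that}\quad\sum_i\alpha_i\hat\mu_i\Delta_{i,:}=\z^\top
\end{equation}
is feasible at $\al=\one$, is bounded below, and has a constraint matrix of rank $k$. It therefore has an optimal solution with at most $k$ non-zero entries. Let $X_{i,j}=\alpha_i\hat\mu_i\Delta_{i,j}$ for this solution. Then
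\begin{equation}\label{eq:margins}
X\one=\zero,\qquad \one^\top X=\z^\top,
\end{equation}
and the cost $\sum_{i,j}|X_{i,j}|/\hat\mu_i$ is at most $\|\Delta\|_1$.

Consider the bipartite graph whose vertices are the non-zero rows and all $n$ columns of $X$, and whose edges are the non-zero entries. Suppose it has a cycle. Adding $s$ and $-s$ alternately along the cycle preserves~\eqref{eq:margins}, and changes the cost linearly until an entry vanishes. Choose the sign of $s$ so that the cost does not increase. Some entry then moves towards zero, and we stop when the first one vanishes. By repeating this step we obtain a forest, without creating an entry or reversing a sign. This forest has at most $n+k-1$ edges.

Delete an edge $(i,j)$ from the forest, and let $\mathcal C$ be the set of columns in the resulting component of column $j$. Subtracting the row equations of this component from its column equations gives
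\begin{equation}\label{eq:tree}
X_{i,j}=\sum_{l\in\mathcal C}z_l,\qquad\text{and hence}\qquad |X_{i,j}|\le\tfrac12\|\z\|_1 .
\end{equation}
Let $\Delta^*=\diag(\tg)^{-1}X$. If $\Delta^*_{i,j}<0$, then $\Delta_{i,j}<0$ and so $G_{i,j}>0$. By~\eqref{eq:close} and~\eqref{eq:tree}, $G_{i,j}+\Delta^*_{i,j}>0$. Thus $\Delta^*$ is feasible and $\supp(G)\subseteq\supp(G+\Delta^*)$.
\end{proof}

\subsection{The minimum rank as a covering number}

A node $j$ with $z_j<0$ receives more mass from $\tg$ under $G$ than the target allows. Let $\tau(\tg)$ be the least size of a set $\cR$ of nodes such that every $j$ with $z_j<0$ satisfies $G_{i,j}>0$ for some $i\in\cR$.

\begin{theorem}\label{th:cover}
\leavevmode
\begin{itemize}
\item[(a)] Every target satisfies $r(\tg)\ge\tau(\tg)$, with equality if $\tg$ is close.
\item[(b)] Let $\tg$ be close and generic, and suppose that $\cD(\tg)$ contains a matrix with support in $\Omega$. The least number of non-zero entries of such a matrix is exactly $n-1+r_\Omega(\tg)$, and one matrix attains both minima.
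\item[(c)] If moreover $\Omega=\supp(G)$, then $r_\Omega(\tg)$ is the least size of a set $\cR$ for which the bipartite graph of the $|\cR|\times n$ submatrix $G_{\cR,:}$ is connected.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\Delta\in\cD(\tg)$ have rank $k$. Whether or not $\tg$ is close, \eqref{eq:LP} has a solution supported on a set $\cR$ of size at most $k$. If $z_j<0$, then $\Delta_{i,j}<0$ for some $i\in\cR$, and so $G_{i,j}>0$. Hence $\tau(\tg)\le k$.

Conversely, let $\tg$ be close and let $\cR$ attain $\tau(\tg)$. For each $j$ with $z_j<0$, choose $i\in\cR$ with $G_{i,j}>0$ and decrease that entry by $|z_j|/\hat\mu_i$. By~\eqref{eq:close}, the resulting matrix $N$ satisfies $0\le N\le G$. The $j$th entry of $\tg^\top N$ is $\hat\mu_j-\max(z_j,0)$. Lemma~\ref{lem:complete} gives $r(\tg)\le\rank(G-N)\le|\cR|$.

(b) Let $\Delta$ be feasible with support in $\Omega$ and with $k$ non-zero rows, so that $k\ge r_\Omega(\tg)$. The matrix $\diag(\tg)\Delta$ satisfies~\eqref{eq:margins}. Every component of its bipartite graph contains a column, and $\z$ sums to zero over the columns of each component. By genericity the graph is connected, so $\nnz(\Delta)\ge n+k-1$. Applying Theorem~\ref{th:sparsify} to a solution of minimum rank gives a matrix that attains both minima.

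(c) Theorem~\ref{th:sparsify} gives a solution with $r_\Omega(\tg)$ non-zero rows, and its graph is connected by the proof of (b). Conversely, suppose that the graph of $G_{\cR,:}$ is connected. Since $\z^\top\one=0$, the system~\eqref{eq:margins} has a solution $X$ supported on a spanning tree, obtained by eliminating leaves. It satisfies~\eqref{eq:tree}, so $\diag(\tg)^{-1}X$ is feasible by~\eqref{eq:close}. Its rank is at most $|\cR|$.
\end{proof}

Part (a) quantifies the failure of low rank for sparse matrices. If each row of $G$ has at most $s$ non-zero entries, then $r(\tg)\ge|\{j\mid z_j<0\}|/s$ for every target. For a lazy random walk on an undirected graph, the number in part (c) is the weakly connected domination number of the graph~\cite{Dunbar}.

Part (b) bears on the conjecture in~\cite[Section~5]{GVD} that a feasible support generically has at least $2n$ elements. Since $\Delta\one=\zero$ forces $\rank\Delta\le n-1$, the minimum for a close generic target lies between $n$ and $2n-2$. The conjectured bound therefore does not hold near $\mub$.

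\begin{example}
Consider the ring network and the target used in~\cite{GVD}:
\[
G=\frac14\begin{bmatrix}2&1&0&1\\1&2&1&0\\0&1&2&1\\1&0&1&2\end{bmatrix},\qquad
\tg^\top=\frac18\,[1,1,2,4],\qquad \z^\top=\frac1{32}\,[-3,-1,-1,5].
\]
The matrix $G-\frac12I$ has rank two, and so does the upper right $2\times2$ block of $G$. By Remark~\ref{rem:exact}, $\rho(G)=\kappa(G)=2$. Node~2 is the only node that points to all three of the nodes $1,2,3$, so $\tau(\tg)=1$. On the segment $\tg(t)=(1-t)\mub+t\tg$, condition~\eqref{eq:rankone} reads $(2-t)/(3t)\ge1$. The minimum rank is thus $1$ for $0<t\le\frac12$ and $2$ for $\frac12<t\le1$. At $t=\frac12$, it suffices to replace the second row of $G$ by $\frac1{12}[0,5,2,5]$.
\end{example}

\section{TSDP with an intermediate target}\label{sec:between}

Along a ray leaving $\mub$, the minimum rank starts at a covering number, never decreases, and stays at most $\rho(G)$. We now study how it grows.

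\subsection{Random matrices}

For a positive matrix, rank one suffices for all close targets. We show that, when the entries are random, the rank can jump from one to order $n$ while the entries of the target remain within a constant factor of each other.

Let $\xi$ be a random variable with $0<\xi\le b$, with mean $1$, and with essential infimum $a\in[0,1)$. Let $A$ be an $n\times n$ matrix of independent copies of $\xi$, with row sums $s_i$, and let $G_{i,j}=A_{i,j}/s_i$. For a given target, write $\nu(x)=|\{j\mid n\hat\mu_j\le x\}|$.

\begin{theorem}\label{th:random}
For every $\eta\in(0,1)$, there is $c>0$, depending only on $\eta$ and the law of $\xi$, with the following property. For any deterministic sequence of targets with $\max_i\hat\mu_i\le1/(\eta n)$, with probability tending to one as $n\to\infty$,
\[
c\,\nu(1-a-\eta)\ \le\ r(\tg)\ \le\ 1+\nu(1-a+\eta).
\]
\end{theorem}

The lower bound uses the counting method of Alon, Frankl and R\"odl~\cite{AFR}. It relies on Warren's theorem~\cite{Warren}: if $m\ge v$, then $m$ real polynomials of degree at most $d$ in $v$ variables realize at most $(4edm/v)^v$ sign vectors in $\{-1,1\}^m$.

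\begin{proof}
By Hoeffding's inequality and a union bound, with probability tending to one, all the numbers $s_i/n$ and $\sum_i\hat\mu_iA_{i,j}$ are within $n^{-1/3}$ of $1$. On this event and for large $n$, the weights $w_i=n\hat\mu_i/s_i$ satisfy
\begin{equation}\label{eq:conc}
w_i\le\frac{2}{\eta n},\qquad \sum_iw_i=1+o(1),\qquad n\,(\tg^\top G)_j=\sum_iw_iA_{i,j}=1+o(1),
\end{equation}
uniformly in $j$.

For the upper bound, let $N_{i,j}=(A_{i,j}-a)/s_i$ if $n\hat\mu_j>1-a+\eta$, and $N_{i,j}=0$ otherwise. Then $0\le N\le G$. In the columns of the first kind, $n(\tg^\top N)_j=1-a+o(1)\le n\hat\mu_j$, and the corresponding columns of $G-N$ are all equal. Lemma~\ref{lem:complete} gives the bound.

For the lower bound, let $\mathcal K=\{j\mid n\hat\mu_j\le1-a-\eta\}$. We may assume that $k:=|\mathcal K|\ge1$. Given $\Delta\in\cD(\tg)$, define the $n\times k$ matrix $W$ by $W_{i,j}=-s_i\Delta_{i,j}$ for $j\in\mathcal K$. Then $\rank W\le\rank\Delta$ and $W_{i,j}\le A_{i,j}\le b$. By~\eqref{eq:conc},
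\[
\sum_iw_iW_{i,j}=-nz_j\ge a+\eta-o(1).
\]
With $\gamma=a+\eta/2$, it follows for large $n$ that $\sum_iw_i(W_{i,j}-\gamma)\ge\eta/4$. Each term of this sum is at most $2b/(\eta n)$, so at least $\beta n$ terms are positive, where $\beta=\eta^2/(8b)$. Thus the set
\[
E(W)=\{(i,j)\mid W_{i,j}>\gamma\}
\]
has at least $\beta nk$ elements, and $A_{i,j}>\gamma$ on all of them.

We have $q:=\Pr(\xi>\gamma)<1$ by the definition of $a$. Choose $c\in(0,\frac12]$ such that $\zeta:=(4e/c)^{2c}q^\beta<1$, and let $p=\lfloor ck\rfloor$. If $p=0$ we are done, because $W\ne0$. Otherwise, we count the sets $E(W)$ over all real $n\times k$ matrices $W$ of rank at most $p$. Multiplying $W$ by a factor slightly less than one leaves $E(W)$ unchanged and ensures that no entry equals $\gamma$. Writing $W=UV^\top$ with $p$ columns in each factor, the $nk$ numbers $W_{i,j}-\gamma$ are quadratic polynomials in at most $2np\le nk$ variables. By Warren's theorem, the number of sets is at most
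\[
(4ek/p)^{2np}\le(4e/c)^{2cnk},
\]
where we used that $x\mapsto(4e/x)^x$ is increasing on $(0,1]$. This family of sets does not depend on $A$. For a fixed set of size at least $\beta nk$, the probability that $A_{i,j}>\gamma$ on all of it is at most $q^{\beta nk}$. Hence the probability that~\eqref{eq:conc} holds and $r(\tg)\le p$ is at most $\zeta^{nk}\le\zeta^n$, which tends to zero.
\end{proof}

\begin{example}
Let $\xi$ be uniform on $[\frac12,\frac32]$, let $n$ be even, and fix $0<\theta<1$. Let $\hat\mu_j=(1-\theta)/n$ on half of the nodes and $(1+\theta)/n$ on the others. With probability tending to one, rank one suffices if $\theta<\frac12$, while a rank proportional to $n$ is necessary if $\theta>\frac12$. If instead $\xi$ is uniform on $(0,2]$, then a rank proportional to $n$ is necessary for every $\theta$.
\end{example}

\subsection{Computational complexity}

Condition~\eqref{eq:rankone} decides in $O(n^2)$ operations whether rank one suffices. Unless $\mathrm{P}=\mathrm{NP}$, there is no polynomial-time test for rank two.

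\begin{theorem}\label{th:hard}
Given $G$ and $\tg$ with rational entries:
\begin{itemize}
\item[(a)] it is NP-hard to decide whether $r(\tg)\le2$, even if all numerators and denominators are bounded by a polynomial in $n$;
\item[(b)] for some constant $c>0$, it is NP-hard to approximate $r(\tg)$ within a factor $c\log n$, even if $\tg$ is close.
\end{itemize}
\end{theorem}
\begin{proof}
The two reductions are given in Appendix~\ref{app:hard}.
\end{proof}

\section{Concluding remarks}

The rank needed to assign a stationary distribution depends on different features of $G$ at different distances from $\mub$. Close to $\mub$, only the zero pattern of $G$ matters, and a minimum-rank solution can be obtained by editing as few rows as possible. Over all targets, the rank is determined within a sharp factor two by the best decomposition of $G$ as a low-rank matrix plus a diagonal matrix with entries in $[0,1]$. Keeping that diagonal and replacing the rest of the chain by a teleportation step is therefore optimal in the worst case, up to this factor.

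Several questions remain open. We do not know whether $\rho(G)$ can be computed exactly in polynomial time. The targets $\tg_\epsilon$ are very unbalanced and Algorithm~\ref{alg:greedy} assumes exact arithmetic, so a version of Theorem~\ref{th:main} for targets with bounded ratios $\hat\mu_i/\hat\mu_j$ would be useful. Theorem~\ref{th:random} covers such targets only for random matrices. Finally, under the support constraint $\Omega=\supp(G+I)$, our lower bounds remain valid and Remark~\ref{rem:support} gives an upper bound, but we have no matching description of the worst-case rank.

\appendix

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

\paragraph{Construction for part (a)}
The following problem is NP-complete~\cite{BCLS}: given a $3$-regular graph and an integer $b$, decide whether its vertex set $V$ can be split into two halves with at most $b$ edges between them. Let $p=|V|\ge4$, which is even, and let $m=3p/2$ be the number of edges. We may assume that $0\le b\le m$. Put
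\[
h=4m,\qquad \omega=hp+m,\qquad \theta=(\omega-b)/2\ \ge\ hp/2 .
\]
The chain has a node $0$, a node $j$ for each $j\in V$, and $p+m$ further nodes called sources. Each source $i$ has a set $Z_i\subset V$ and a weight $w_i$. For each vertex $j$, there is a source with $Z_i=\{j\}$ and $w_i=h$. For each edge, there is a source with $Z_i$ equal to its two endpoints and $w_i=1$. The weights sum to $\omega$. For sources $i$ and $j\in V$, the non-zero entries of $G$ are
\[
G_{0,i}=\frac{w_i}{\omega},\qquad G_{i,j}=\frac1p\ \ (j\notin Z_i),\qquad G_{i,0}=\frac{|Z_i|}{p},\qquad G_{j,0}=1 .
\]
This matrix is stochastic and irreducible. Up to a normalization, which does not affect $\cD(\tg)$, the target is
\[
\hat\mu_0=\omega,\qquad \hat\mu_i=w_i,\qquad \hat\mu_j=(\omega-h-3-\theta)/p .
\]
It is positive because $\omega-\theta\ge2h>h+3$. The sources with $j\in Z_i$ have total weight $h+3$. Hence $z_i=0$ for sources, $z_j=-\theta/p$ for $j\in V$, and $z_0=\theta$. All numerators and denominators are polynomially bounded. For $U\subseteq V$, let $w(U)$ be the total weight of the sources with $Z_i\subseteq U$. It equals $h|U|$ plus the number of edges inside $U$.

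\paragraph{A bisection gives rank two}
Let $V_0,V_1$ be halves with $b'\le b$ edges between them. By regularity, each half contains $(m-b')/2$ edges, so $w(V_0)=w(V_1)=:\theta'\ge\theta$. Set $\Delta_{i,j}=-\theta/(p\theta')$ whenever $Z_i$ lies in one half and $j$ in the other. Choose column $0$ so that $\Delta\one=\zero$, and set all other entries to zero. Then $\Delta\in\cD(\tg)$. The columns indexed by $V$ take only two values and span the column space, so $\rank\Delta\le2$.

\paragraph{Rank two gives a bisection}
Let $\Delta\in\cD(\tg)$ have rank at most two, and let $Y=-p\,\Delta_{:,V}$. The columns of $Y$ lie in a subspace of dimension at most two and in the hyperplane $\tg^\top\mathbf y=\theta\neq0$, so they are collinear. Write $Y_{:,j}=\mathbf y(x_j)$ with $x_j\in[0,1]$, where $\mathbf y(\cdot)$ is affine and $\mathbf y(0),\mathbf y(1)$ are columns of $Y$.

Since $G+\Delta\ge0$, for $t\in[0,1]$ we have $y_i(t)\le1$ if $i$ is a source, and $y_i(t)\le0$ otherwise. Therefore
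\begin{equation}\label{eq:budget}
\theta=\tg^\top\mathbf y(t)\le\sum_{\text{sources } i}w_i\,y_i(t).
\end{equation}
Moreover, $y_i(x_j)\le0$ for $j\in Z_i$. For such a pair and $0<t<1$, interpolation gives
\begin{equation}\label{eq:interp}
y_i(t)\le\frac{t-x_j}{1-x_j}\le t\quad\text{if } x_j\le t,\qquad\qquad y_i(t)\le1-\frac{t}{x_j}\le1-t\quad\text{if } x_j\ge t .
\end{equation}
In particular, $y_i(\frac12)\le\frac12$ for every source. If some $x_j$ were in $[\frac13,\frac23]$, the source with $Z_i=\{j\}$ would have $y_i(\frac12)\le\frac14$. Then~\eqref{eq:budget} would give $\theta\le\omega/2-h/4<hp/2$, which is impossible.

Hence $V_0=\{j\mid x_j<\frac13\}$ and $V_1=\{j\mid x_j>\frac23\}$ partition $V$. If $Z_i$ meets both sets, then $y_i\le0$ on $[\frac13,\frac23]$. By~\eqref{eq:budget} and~\eqref{eq:interp},
\[
\theta\le t\,w(V_0)+(1-t)\,w(V_1)\qquad\text{for all } t\in[\tfrac13,\tfrac23].
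\]
If $|V_0|\le p/2-1$, then $t=\frac23$ gives $\theta\le hp/2-h/3+m<hp/2$, which is impossible. The same argument with $t=\frac13$ applies to $V_1$, so $|V_0|=|V_1|$. Finally, if $b'$ edges join $V_0$ and $V_1$, then $t=\frac12$ gives $\omega-b=2\theta\le\omega-b'$. Thus $b'\le b$, which proves (a).

\paragraph{Part (b)}
For some $c>0$, it is NP-hard to approximate minimum set cover within $c$ times the logarithm of the size of the instance~\cite{DS}. Take an instance with ground set $U$, in which the sets are non-empty and cover $U$. Create a node $0$, a node for each set and a node for each element. Let node $0$ point to every set, each set to its elements, and each element to $0$. Let $G$ be the simple random walk on this strongly connected digraph. Let $\mathbf y$ solve
\[
(I-G)^\top\mathbf y=|U|\,\e_0-\sum_{j\in U}\e_j,\qquad \mathbf y^\top\one=0 .
\]
For a small rational $\epsilon>0$ of polynomial bit size, $\tg=\mub+\epsilon\mathbf y$ is a close target, and $\{j\mid z_j<0\}=U$. By Theorem~\ref{th:cover}(a), $r(\tg)$ is the size of a minimum set cover. \qed

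\end{document}
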